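# A TWO-TERM BOUND ON ONE-INCLUSION HYPERGRAPH DENSITY IN THE DS AND NATARAJAN DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein, Bartlett and Rubinstein bounded the one-inclusion hypergraph density of a $q$-label class by $(2q-3)\Psi_B\text{-dim}$. Pabbaraju recently lowered this to the DS dimension. In this note we show that a class of DS dimension at most $d$ and Natarajan dimension at most $N$, where $1\le N\le d$, has density at most $d/2+O\big(\sqrt{Nd\log(2d/N)}\big)$, independently of $q$. This asymptotically halves the previous bound when $N=o(d)$. For all $2\le N\le d$ and sufficiently many labels, we construct such classes with density $d/2+\Omega(\sqrt{Nd})$. Thus the constant $1/2$ is optimal, and for $N\ge2$ the second term is optimal up to the square root of a logarithm.

## 1. Two-Term Hypergraph Density Bound & Mistake Bound

This note sharpens the density bound of [11, Theorem 2] and its subsequent improvements. Background on one-inclusion prediction can be found in [10].

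Let $Y=\{0,\ldots,q-1\}$, let $C\subseteq Y^n$ be non-empty, and write $\Pi_S(C)$ for its projection onto $S\subseteq[n]$. An *$i$-line* of $C$ is a maximal set of concepts that agree outside coordinate $i$. We call $i$ its *direction*. The *hyperedges* are the lines with at least two members, and $dens(C)$ is their number divided by $|C|$. Coordinate $i$ is *active* at $c$ if the $i$-line of $c$ is a hyperedge. The *average degree* $avd(C)$ is the mean number of active coordinates, so $2\,dens(C)\le avd(C)$. We use two measures of capacity, the second due to Daniely and Shalev-Shwartz [4].

**Definition 1.** *A box is a product of two-element label sets. A pseudo-cube is a non-empty finite class in which every coordinate is active at every concept. The Natarajan dimension $Nat(C)$ is the largest $|S|$ for which $\Pi_S(C)$ contains a box. The DS dimension $DS(C)$ is the largest $|S|$ for which $\Pi_S(C)$ contains a pseudo-cube.*

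These satisfy $Nat(C)\le DS(C)\le\Psi_B\text{-dim}(C)$ [1, 4], and classes of Natarajan dimension one can have arbitrarily large DS dimension [2]. The bound of [11] is $dens(C)\le(2q-3)\Psi_B\text{-dim}(C)$. Simon and Szörényi [13] replaced its right-hand side by the pseudo-dimension, and also by the graph dimension. Building on Hanneke *et al.* [5], Pabbaraju [9] settled a conjecture of [4] with an inequality that gives
$$dens(C)\le DS(C),\qquad avd(C)\le2\,DS(C).$$
Binary Hamming balls show that these constants are optimal for bounds in the DS dimension alone. Our main result shows that both can be asymptotically halved when the Natarajan dimension is of smaller order. Throughout, let
$$\Delta(N,d)=\sqrt{Nd\ln(ed/N)}\,.$$

**Theorem 2.** *Let $1\le N\le d$ be integers. For all $q$ and $n$, every non-empty $C\subseteq Y^n$ with $Nat(C)\le N$ and $DS(C)\le d$ satisfies*
$$dens(C)\;\le\;\tfrac12\,avd(C)\;\le\;\frac d2+12\,\Delta(N,d).$$

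One might expect a second term that is nearly linear in $N$. This fails already for $N=2$.

**Theorem 3.** *For all integers $2\le N\le d$ there exist $q$, $n$ and $C\subseteq Y^n$ with $Nat(C)\le N$, $DS(C)\le d$ and*
$$dens(C)\;\ge\;\frac d2+\frac{\sqrt{Nd}}{22}\,.$$
*For $N=1$ and every $d\ge1$ there is a class within these dimension bounds of density $d/2$.*

Hence, as $d\to\infty$ with $q$ unrestricted, the worst-case density is $(1/2+o(1))d$ if and only if $N=o(d)$. We have not optimized the constants. Theorem 2 is strictly better than the bound $d$ once $d\ge6000N$, which requires many labels since $DS(C)=O(Nat(C)\log q)$ (see [5]). We do not know whether the logarithm in $\Delta$ is necessary.

An *orientation* selects a *head* in each line. The *out-degree* of a concept is the number of directions in which it is not the head. Let $\kappa(C)$ be the least integer such that every finite projection of $C$ has an orientation with all out-degrees at most $\kappa(C)$. This is the worst-case number of leave-one-out mistakes of the best deterministic transductive learner. It is known to lie between $DS(C)/2$ and $DS(C)$ [4, 9]. Our proof determines it asymptotically for *every* class with $Nat=o(DS)$.

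**Corollary 4.** *Let $\mathcal F\subseteq Y^{\mathcal X}$ have $N=Nat(\mathcal F)\ge1$ and $d=DS(\mathcal F)<\infty$. Then*
$$d-24\,\Delta(N,d)\;\le\;\kappa(\mathcal F)\;\le\;d.$$
*Moreover, orient each finite projection by repeatedly removing a concept of minimum degree, taking the last member removed from each line as its head. Then all out-degrees are at most $d+24\Delta(N,d)$, and the resulting one-inclusion strategy has worst-case expected risk at most $(d+24\Delta(N,d))/n$ on $n-1$ labeled examples.*

So when $N=o(d)$, greedy peeling makes at most $(1+o(1))\kappa(\mathcal F)$ leave-one-out mistakes. The earlier guarantee for peeling was $2d$ mistakes [4, 9].

### 1.1. Proof of Upper Bound

We start from predictors that make at most $d$ leave-one-out mistakes (Lemma 5). We then show that, on average, a fixed prediction is correct on few active coordinates if the Natarajan dimension is small (Lemma 6). Hiding a random set of coordinates connects the two facts (Lemma 7). The use of a learner to restrict the labels before applying the Natarajan dimension comes from [2, 3]. The exchange of hidden and observed coordinates is in the spirit of [6, 7].

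**Lemma 5** (Pabbaraju [9]). *$\kappa(C)\le DS(C)$.*

*Proof.* The case $\ell=1$ of [9, Theorem 1] states that every $W\subseteq Y^m$ satisfies $\sum_\Lambda(|\Lambda|-1)\le DS(W)|W|$, where the sum is over the lines $\Lambda$ of $W$. Let $d=DS(C)$, and consider a projection of $C$ onto $m$ coordinates. If $m\le d$, any orientation will do. Otherwise the inequality shows that every subset $W$ of the projection meets at least $(m-d)|W|$ lines, counted with their directions. By Hall's theorem, each concept can be made the head of $m-d$ of its lines. □

**Lemma 6.** *Let $F\subseteq Y^U$ be non-empty, with $U$ finite and $Nat(F)\le N$, where $N\ge1$. Fix any $a\in Y^U$. For $c\in F$, let $r(c)$ count the coordinates with $c_i\ne a_i$, and let $\alpha(c)$ count the active coordinates with $c_i=a_i$. For $c$ uniform on $F$,*
$$\mathbb E\,\alpha(c)\;\le\;6N\ln\!\Big(e\Big(2+\frac{\mathbb E\,r(c)}N\Big)\Big).$$

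*Proof.* For each $c$ and each $i$ counted by $\alpha(c)$, join $c$ to one other member of its $i$-line. The resulting graph has $\sum_c\alpha(c)$ edges. Each line contributes at most one edge, so the edges at a vertex have distinct directions. Call $r(c)$ the *level* of $c$. Every edge joins consecutive levels. For $r\ge1$, let $\Gamma_r$ be the subgraph on levels $r-1$ and $r$.

Suppose a subgraph of $\Gamma_r$ has minimum degree $\delta\ge1$, and put $s=\lfloor\delta/2\rfloor$. Choose one of its vertices $x$ of level $r$, and let $E=\{i:x_i\ne a_i\}$. For $1\le t\le s$, consider walks from $x$ in this subgraph that use no direction twice and have $t$ downward steps alternating with $t-1$ upward steps. After $2j$ steps there are at least $2(s-j)$ choices of downward step. An upward step is always available, and we take the one of least direction.

This gives at least $2^ts!/(s-t)!$ sequences of downward directions, and hence at least $2^t\binom st$ distinct sets $D$ of downward directions. Let $\mathcal D$ consist of all these sets together with the empty set. Then
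$$|\mathcal D|\;\ge\;\sum_{t=0}^s2^t\binom st=3^s.$$

No coordinate changes twice during a walk. The downward directions therefore lie in $E$, and the upward directions lie outside $E$. So the endpoint agrees with $a$ on $D$ and with $x$ on $E\setminus D$. If $\mathcal D$ shatters $I\subseteq E$, it follows that $\Pi_I(F)$ contains the box $\prod_{i\in I}\{a_i,x_i\}$. Thus $\mathcal D$ has VC dimension at most $N$, and Sauer's lemma [12] gives
$$3^s\;\le\;\sum_{j\le N}\binom rj\;\le\;\big(e(1+r/N)\big)^N.$$
Consequently $\delta\le2s+1\le f(r)$, where $f(r)=3N\ln(e(1+r/N))$.

Removing vertices of minimum degree one at a time shows that $\Gamma_r$ has at most $f(r)$ edges per vertex. Summing over $r$,
$$\sum_c\alpha(c)\;\le\;2\sum_cf(r(c)+1)\;\le\;6N\sum_c\ln\big(e(2+r(c)/N)\big).$$
Jensen's inequality completes the proof. □

**Lemma 7.** *Let $C\subseteq Y^n$ be non-empty with $Nat(C)\le N$, where $N\ge1$, and let $\kappa=\kappa(C)$. For every $\theta>0$,*
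$$avd(C)\;\le\;(1+\theta)\kappa+6N\Big(1+\frac1\theta\Big)\ln\!\Big(e\Big(2+\frac{\theta\kappa}N\Big)\Big).$$

*Proof.* Orient every projection of $C$ with out-degrees at most $\kappa$. For $S\subseteq[n]$ and $i\notin S$, let $g_{S,i}(c)$ be the $i$th label of the head of the $i$-line of $c|_{S\cup\{i\}}$ in $\Pi_{S\cup\{i\}}(C)$. This label depends only on $c|_S$. For every $c\in C$ and $S\subseteq[n]$,
$$\big|\{i\in S:g_{S\setminus\{i\},i}(c)\ne c_i\}\big|\;\le\;\kappa.\tag{1.1}$$

Draw $c$ uniformly from $C$. Independently, form $U\subseteq[n]$ by including each coordinate independently with probability $\varepsilon=\theta/(1+\theta)$, and put $S=[n]\setminus U$. For each $i\in[n]$, let $M_i$ be the event $g_{S\setminus\{i\},i}(c)\ne c_i$, and let $A_i$ be the event that $i$ is active at $c$. The pair $(M_i,A_i)$ is independent of whether $i\in U$. Taking expectations in (1.1) gives $(1-\varepsilon)\sum_i\Pr(M_i)\le\kappa$. Therefore
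$$\sum_i\Pr(M_i)\le(1+\theta)\kappa,\qquad \mathbb E\,\big|\{i\in U:M_i\text{ holds}\}\big|\le\theta\kappa.\tag{1.2}$$

Condition on $U$ and $c|_S$. Then $c|_U$ is uniform on
$$F=\{c'|_U:c'\in C,\ c'|_S=c|_S\},$$
and $Nat(F)\le N$. A coordinate of $U$ is active in $F$ exactly when it is active in $C$. The vector $a=(g_{S,i}(c))_{i\in U}$ is fixed by the conditioning, and for $i\in U$ the event $M_i$ says that $c_i\ne a_i$. Apply Lemma 6, then average over the conditioning using Jensen's inequality and (1.2):
$$\varepsilon\sum_i\Pr(A_i\setminus M_i)\;\le\;6N\ln\big(e(2+\theta\kappa/N)\big).$$
The lemma follows from $avd(C)=\sum_i\Pr(A_i)\le\sum_i\Pr(M_i)+\sum_i\Pr(A_i\setminus M_i)$. □

*Proof of Theorem 2.* Put $L=\ln(ed/N)$ and $\Delta=\Delta(N,d)$. Then $1\le L\le d/N$, so $NL\le\Delta$. Take $\theta=3\sqrt{NL/d}\le3$ in Lemma 7. Since $\kappa\le d$ by Lemma 5,
$$\theta\kappa\le3\Delta,\qquad \ln\big(e(2+\theta\kappa/N)\big)\le L+\ln5\le2.61L,\qquad (1+1/\theta)NL\le\tfrac43\Delta.$$
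As $3+6\cdot2.61\cdot\frac43<24$, we obtain
$$avd(C)\;\le\;\kappa(C)+24\Delta\;\le\;d+24\Delta.\tag{1.3}$$
Dividing by two proves the theorem. □

*Proof of Corollary 4.* Lemma 5 gives $\kappa(\mathcal F)\le d$. Let $Q$ be a $d$-dimensional pseudo-cube in a projection of $\mathcal F$. An orientation passes to a subclass without increasing out-degrees, by keeping every head that belongs to the subclass. Hence $\kappa(Q)\le\kappa(\mathcal F)$, and (1.3) gives $d=avd(Q)\le\kappa(\mathcal F)+24\Delta$.

In the peeling orientation, the out-degree of a concept equals its degree when it is removed. This is at most the average degree of the class remaining at that time, which Theorem 2 bounds by $d+24\Delta$. The risk bound follows from exchangeability of the $n$ sample points [7]. □

### 1.2. Proof of Lower Bound

We first obtain pseudo-cubes of Natarajan dimension one from finite groups (Lemma 8). We combine two of them into a class whose average degree exceeds its DS dimension by a square-root term (Lemma 9), and then take products.

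Lemma 8 is a variant of the construction of finite groups with retractions by Januszkiewicz and Świątkowski [8], which Brukhim *et al.* [2] used to separate the two dimensions. We need endomorphisms that identify generators as well as ones that delete them, so we give a full proof.

For a finite set $I$, let $W_I=\langle s_i\ (i\in I)\mid s_i^2=1\rangle$. A *substitution* is a homomorphism $W_I\to W_J$ sending each generator to a generator or to $1$. To *delete* $s_i$ is to send it to $1$ and fix the other generators. We write $I-i$ for $I\setminus\{i\}$.

**Lemma 8.** *There are finite quotients $G_I=W_I/R_I$, one for each finite set $I$, with the following properties.*

*(a) $R_I$ is trivial for $|I|\le1$, and every substitution $W_I\to W_J$ maps $R_I$ into $R_J$.*

*(b) For $g\in G_I$, let $\lambda_i(g)$ be the coset $g\langle s_k:k\ne i\rangle$. The class $Z_I=\{(\lambda_i(g))_{i\in I}:g\in G_I\}$ has Natarajan dimension at most one.*

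*Proof.* We construct the groups by induction on $m=|I|$, verifying (a) for index sets of size at most $m$. The cases $m\le1$ are immediate, so let $m\ge2$.

Fix an ordered pair $i\ne j$ in $I$. Let $\Omega$ and $\Omega'$ be the sets of left cosets of $\langle s_k:k\ne i,j\rangle$ in $G_{I-j}$ and $G_{I-i}$ respectively. Let $u\in\Omega$ and $v\in\Omega'$ be the identity cosets. The two deletions give a homomorphism $w\mapsto\bar w$ from $W_I$ to $G_{I-j}\times G_{I-i}$. Through it, $W_I$ acts on $\Omega$, on $\Omega'$ and on $M=\mathbb F_2[\Omega]\otimes\mathbb F_2[\Omega']$. All generators other than $s_i$ fix $u$, and all generators other than $s_j$ fix $v$.

Since $s_i$ fixes $(u+s_iu)\otimes v$, the assignments
$$s_i\mapsto\big((u+s_iu)\otimes v,\ \bar s_i\big),\qquad s_k\mapsto(0,\bar s_k)\quad(k\ne i)$$
define a homomorphism $w\mapsto(\gamma_{ij}(w),\bar w)$ into the finite group $M\rtimes(G_{I-j}\times G_{I-i})$. If a word for $w$ has prefixes $1=w_0,w_1,\ldots,w_t=w$, then
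$$\gamma_{ij}(w)=\sum_{\tau=1}^t(w_{\tau-1}u+w_\tau u)\otimes w_{\tau-1}v.\tag{1.4}$$
Define $R_I$ to consist of those $w$ such that

1. $\sigma(w)\in R_J$ for every substitution $\sigma:W_I\to W_J$ with $|J|<m$, and
2. $\gamma_{ij}(w)=0$ for all $i\ne j$.

The first condition implies $\bar w=1$, and up to renaming $J$ it involves finitely many substitutions. So $R_I$ is the intersection of the kernels of finitely many homomorphisms to finite groups. It is therefore normal and of finite index.

We now verify (a). For targets of size less than $m$, it holds by definition or by induction. For bijections of the generators, it holds because the definition is invariant under renaming. Any other substitution into $W_I$ factors through some $W_{I-k}$. It thus suffices to prove $R_{I-k}\subseteq R_I$. Let $w\in R_{I-k}$. The first condition holds by induction. For the second there are three cases.

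- If $k=i$, every term of (1.4) vanishes.
- If $k=j$, the sum telescopes to $(u+wu)\otimes v$. This is zero because $w$ is trivial in $G_{I-j}$.
- If $k\notin\{i,j\}$, induction shows that the inclusions of generators induce homomorphisms $G_{I-k-j}\to G_{I-j}$ and $G_{I-k-i}\to G_{I-i}$. These induce $W_{I-k}$-equivariant maps of the coset spaces that preserve the identity cosets. The resulting linear map carries the sum (1.4) for $I-k$, which is zero, to the sum for $I$.

For (b), suppose that $Z_I$ has a box on coordinates $i,j$. Going around its four corners, we find $a,a'\in W_{I-j}$ and $b,b'\in W_{I-i}$ with $w=aba'b'\in R_I$. Here the image of $a$ in $G_I$ lies outside $\langle s_k:k\ne i\rangle$, and that of $b$ lies outside $\langle s_k:k\ne j\rangle$.

If $au=u$, then $a\in W_{I-i-j}R_{I-j}\subseteq W_{I-i}R_I$, a contradiction. So $au\ne u$. Likewise $bv\ne v$, and hence $abv\ne av=v$. In (1.4), the letters of $b$ and $b'$ contribute nothing, while the contributions of $a$ and $a'$ telescope. Using $abu=au$ and $aba'u=wu=u$, we get
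$$\gamma_{ij}(w)=(u+au)\otimes(v+abv)\ne0.$$
This contradicts $w\in R_I$. □

By (a), substitutions of $W_I$ into itself induce endomorphisms of $G_I$. If $\lambda_i(g)=\lambda_i(g')$, then deleting $s_i$ fixes $g^{-1}g'$. Composing deletions shows that, for $T\subseteq I$,
$$\lambda_i(g)=\lambda_i(g')\text{ for all }i\notin T\quad\Longrightarrow\quad g^{-1}g'\in\langle s_k:k\in T\rangle.\tag{1.5}$$
The homomorphism to $G_{\{i\}}$ shows that the parity of the number of occurrences of $s_i$ in $g$ is well defined, and is determined by $\lambda_i(g)$. It follows that distinct group elements give distinct concepts of $Z_I$, and that the $i$-line of $g$ consists of the two elements $g,gs_i$. In particular $dens(Z_I)=|I|/2$.

**Lemma 9.** *For all integers $h\ge2$ and $n\ge h^2$, there is a finite class $C$ on $n$ coordinates whose hyperedges all have size two, with*
$$Nat(C)\le2,\qquad DS(C)\le n-h+1,\qquad avd(C)\ge n-\frac{h-1}2.$$

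*Proof.* Partition $[n]$ into blocks $B_1,\ldots,B_h$, each of size at least $h$. For $g\in G_{[n]}$, let $H(g)$ be the set of $i$ for which $s_i$ has odd parity in $g$. We call its members the *holes* of $g$. Let $K$ be the subgroup generated by the products $s_is_j$ with $i,j$ in a common block. Let $g_0$ be a product of one generator from each block. Define
$$V_0=\{g\in g_0K: g\text{ has exactly one hole in each block}\},$$
$$V_b=\{gs_i:g\in V_0,\ i\in H(g)\cap B_b\}\qquad(1\le b\le h),$$
and let $V=V_0\cup\cdots\cup V_h$.

For $b\ge1$, an element of $V_b$ has no hole in $B_b$ and one hole in every other block. The union is therefore disjoint. If $g\in V_b$, then $gs_j\in V_0$ for every $j\in B_b$. So the map $V_0\to V_b$ that fills the hole in $B_b$ is $|B_b|$-to-one, and
$$\sum_{b=1}^h|V_b|=|V_0|\sum_{b=1}^h\frac1{|B_b|}\le|V_0|.\tag{1.6}$$

Let $P$ be the set of two-element subsets of $[n]$ contained in a block. The class $C$ consists of the concepts $c(g,z)$, for $g\in V$ and $z\in Z_P$, defined by
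$$c(g,z)_i=\begin{cases}\big(\lambda_i(g),\ \star\big),&i\in H(g),\\[2pt] \big(\lambda_i(g),\ (z_p)_{p\in P,\,p\ni i}\big),&i\notin H(g).\end{cases}$$
Thus $z_p$ is displayed at those members of $p$ that are not holes. Every pair has such a member, so $c(g,z)$ determines both $g$ and $z$.

*Degrees.* Suppose $c(g',z')$ lies in the $i$-line of $c(g,z)$. Then $g'\in\{g,gs_i\}$ by (1.5). Let $B$ be the block containing $i$. There are three cases.

- Suppose $gs_i\in V$. Either $g\in V_0$ and $i$ is a hole, or $g$ has no hole in $B$. In both situations every $z_p$ is displayed outside coordinate $i$, so $z'=z$. The line is $\{c(g,z),c(gs_i,z)\}$.
- Suppose $gs_i\notin V$ and $i$ is not a hole. Then $g'=g$, and $B$ contains a hole $j\ne i$. The entry $z_{\{i,j\}}$ is displayed only at $i$, and every other entry is displayed somewhere outside $i$. The line corresponds to the $\{i,j\}$-line of $z$ in $Z_P$, and has two members.
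- Suppose $gs_i\notin V$ and $i$ is a hole. This happens exactly for the holes of elements $g\notin V_0$. Then $g'=g$, which determines the $i$th label, so the line is a singleton.

All hyperedges therefore have size two. The degree of $c(g,z)$ is $n$ if $g\in V_0$, and $n-h+1$ otherwise. By (1.6), $avd(C)\ge n-(h-1)/2$.

*Natarajan dimension.* Consider a box in a projection of $C$. Since $Nat(Z_{[n]})\le1$, at most one of its coordinates has two labels with different first components. At any other coordinate $i$ of the box, the common first component determines whether $i$ is a hole. The two labels differ, so $i$ is not a hole, and they display different values of $z_{p(i)}$ for some $p(i)\ni i$.

If there were two such coordinates $i,j$, all four combinations of these values of $z_{p(i)}$ and $z_{p(j)}$ would occur. This is impossible if $p(i)=p(j)$, and contradicts $Nat(Z_P)\le1$ otherwise. Hence $Nat(C)\le2$.

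*DS dimension.* We first show that the label of a hole is determined by the other labels in its block. Suppose $g,g'\in V$ both have a hole at $i\in B$, and $\lambda_k(g)=\lambda_k(g')$ for all $k\in B-i$. Let $\varphi$ be the endomorphism of $G_{[n]}$ that sends $s_k$ to $s_i$ for every $k\in B$ and fixes the other generators.

By (1.5), $g^{-1}g'$ lies in the subgroup generated by $s_i$ and the $s_j$ with $j\notin B$. So $\varphi$ fixes it. On the other hand, both $g$ and $g'$ have a hole in $B$, so each lies in $g_0K$ or in $g_0Ks_j$ for some $j\notin B$. Thus $g^{-1}g'$ lies in the subgroup generated by $K$ and the $s_j$ with $j\notin B$. Since $\varphi(s_ks_l)=1$ for $k,l\in B$, it follows that
$$g^{-1}g'=\varphi(g^{-1}g')\in\langle s_j:j\notin B\rangle.$$
Therefore $\lambda_i(g)=\lambda_i(g')$, as claimed.

Now suppose $\Pi_S(C)$ contains a pseudo-cube $Q$ with $|S|\ge n-h+2$. Then $S$ contains two whole blocks $B,B'$. Holes can be read from the labels, so we may choose $y\in Q$ with the fewest holes in $B\cup B'$. Every concept has at most one block without a hole, so $y$ has a hole at some $i\in B\cup B'$. Take $y'\in Q$ differing from $y$ exactly at $i$. By minimality, $y'$ also has a hole at $i$. The claim then forces $y'_i=y_i$, a contradiction. □

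*Proof of Theorem 3.* For $N=1$, take $Z_{[d]}$. For $N\ge2$, we first find for each integer $D\ge2$ a finite class $C_D$ with
$$Nat(C_D)\le2,\qquad DS(C_D)\le D,\qquad dens(C_D)\ge\frac D2+\frac{\sqrt D}{10}.$$
For $D=2$, take $\{0,1\}^3$ with one vertex removed, which has density $9/7$. For $D\ge3$, let $h\ge2$ be the largest integer with $h^2-h+1\le D$. Lemma 9 with $n=D+h-1$ gives density at least $D/2+(h-1)/4$. This suffices because $D\le h^2+h\le6(h-1)^2$.

Density is additive under Cartesian products of classes on disjoint coordinate sets. Both dimensions are subadditive. Indeed, given a box or pseudo-cube in a projection of the product, fixing the coordinates of one factor at an attained value leaves a box or pseudo-cube in a projection of the other.

Let $t=\lfloor N/2\rfloor\ge N/3$, and write $d=D_1+\cdots+D_t$ with every $D_j\ge\lfloor d/t\rfloor$. Since $d/t\ge2$, each $D_j$ is at least $2$ and at least $2d/(3t)$. The product $C=C_{D_1}\times\cdots\times C_{D_t}$ has $Nat(C)\le N$, $DS(C)\le d$ and
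$$dens(C)\;\ge\;\frac d2+\frac1{10}\sqrt{\frac{2td}3}\;\ge\;\frac d2+\frac{\sqrt{2Nd}}{30}\;\ge\;\frac d2+\frac{\sqrt{Nd}}{22}.$$
All label sets are finite, so they embed in $\{0,\ldots,q-1\}$ for large enough $q$. □
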